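# Randomized Parallel Covering with Monotone Submodular Costs at the Sequential Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a monotone submodular cost over a product of finite chains, subject to binary implications and to upward-closed predicates that each read at most $f\ge 2$ coordinates. The cost and the predicates are given by oracles. Let $N$ be the number of predicates plus the total length of the chains. We give a randomized algorithm that finds an $f$-approximation with high probability, using $O(\log^5 N)$ rounds of polynomially many queries. The round bound depends neither on $f$ nor on the magnitude of the costs. This yields RNC $f$-approximations for weighted set cover with width-two definite Horn constraints and for covering integer programs with $f$ variables per row. For Boolean coordinates, a simpler algorithm has expected ratio $(1+\varepsilon)f$ and uses $O(f\varepsilon^{-2}\log(N/\varepsilon))$ rounds. With polynomially many queries, every constant ratio requires $\Omega(\log N/\log\log N)$ rounds, already for $f=2$.

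## 1 Introduction

A *covering problem* asks for a cheapest state satisfying a list of upward-closed predicates. In weighted set cover, a state is a family of sets and each predicate demands one of at most $f$ sets. The primal-dual method gives an $f$-approximation for this problem [3]. Koufogiannakis and Young [16] showed that the same ratio holds for arbitrary upward-closed predicates on $f$ coordinates and any monotone submodular cost. Their algorithm treats one predicate at a time.

Streit and Garg [18] look for parallel structure in covering algorithms through lattice-linear predicates [9]. In that framework a violated predicate names a *forbidden* coordinate, and all forbidden coordinates advance together. They obtain an $f$-approximation for weighted set cover with binary implications. Their rule lets two elements advance together only if the elements meet no common component of the implication graph. A connected implication graph therefore permits one advance per round.

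Implications are one instance of a broader phenomenon. Charging a state for its closure under the implications turns a linear cost into a submodular one, so that each purchase can change the price of every other. We ask whether this interaction forces sequential computation, or at least a worse ratio. For randomized algorithms, we show that it forces neither.

The difficulty lies in the accounting. The ratio $f$ comes from paying the same amount toward every member of a clause, since one of these payments must benefit the optimum. When many purchases occur together, the amount paid for each depends on all the others. Slowing the process down makes the payments nearly equal, but the number of rounds then grows polynomially with the inverse of the error.

Our approach separates two tasks. First, a coarse procedure finds a cover and a dual solution whose values are within $O(f\log N)$ of each other. Second, we construct a *distribution* over purchases whose expected payments match a scaled copy of that dual, up to an inverse-polynomial error. Either the coarse cover is already good enough, or a purchase from this distribution removes an inverse-polylogarithmic fraction of the remaining optimum in expectation. The purchase costs at most $f$ times what it removes, up to that error. The logarithmic loss of the coarse procedure thus appears only in the number of rounds.

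**Contributions.** All costs below are monotone and submodular, and all algorithms are randomized.

- For Boolean coordinates, we obtain expected ratio $(1+\varepsilon)f$ in $O(f\varepsilon^{-2}\log(N/\varepsilon))$ rounds, each with a linear number of queries (Section 4).
- Our main result is an $f$-approximation on products of finite chains, with high probability, in $O(\log^5N)$ rounds of polynomially many queries. Any list of binary implications may be added. We derive RNC algorithms for the Horn-constrained problem of [18], for covering integer programs, and for 2-SAT with an NC-computable cost (Section 5).
- With polynomially many queries, every polylogarithmic ratio needs $\Omega(\log N/\log\log N)$ rounds, even for vertex cover of a perfect matching. For fixed $f$ and $\varepsilon$, the first algorithm is therefore optimal up to a factor $O(\log\log N)$. We also recall why the ratio $f$ cannot be improved by a constant (Section 6).

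We have not derandomized the algorithms, and the polynomial in the main result is large.

**Related work.** Sequential algorithms for covering with submodular costs are due to Koufogiannakis and Young [16], Iwata and Nagano [12], and Goel et al. [11]. The last two papers also prove that the ratio 2 is optimal for submodular vertex cover.

For linear costs, Khuller, Vishkin and Young [14] give a parallel primal-dual algorithm whose depth grows linearly with $f$. Ben-Basat et al. [5] obtain ratio $f$ in $O(f\log N)$ distributed rounds for polynomial weights, and Dhulipala et al. [7] give work-efficient $(1+\varepsilon)f$-approximations. The closest work is [15]. It gives an RNC 2-approximation for linear costs and two variables per constraint, and a distributed $f$-approximation for locally computable submodular costs. The latter solves whole clusters sequentially and, as noted in [7], does not give an RNC algorithm for $f>2$. We know of no earlier polylogarithmic-round algorithm with ratio $O(f)$ for a general submodular cost oracle.

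We count rounds as Balkanski and Singer do [2]. Work on *submodular cover* in that model [1, 8] concerns a linear cost and a submodular constraint, which is a different problem.

We borrow several ideas. Buying with probability inversely proportional to price is due to Pitt [17]. Measuring progress by the cost of completing the current state is the local-ratio analysis of [4, 16]. Raising and halving bids follows [5, 10]. Guessing one expensive part of the optimum is standard partial enumeration. Lower bounds that reveal one hidden layer per round appear in [2, 13].

## 2 Preliminaries

A *state* is a vector $G$ in $\mathcal L=\prod_{j=1}^n\{0,\dots,U_j\}$, ordered componentwise, with bottom $\bot$ and top $\top$. A *step* is a pair $(j,\ell)$ with $1\le\ell\le U_j$. We identify it with the state that is $\ell$ at $j$ and zero elsewhere. Let $V$ be the set of steps, and put ${\downarrow}G=\{v\in V:v\le G\}$. For $p\in\mathbb R^V$ and $S\subseteq V$, write $p(S)=\sum_{v\in S}p(v)$.

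**Definition 1 (Covering instance).** An instance consists of the following.

- A monotone cost $c:\mathcal L\to\mathbb R_{\ge0}$ with $c(G\sqcup H)+c(G\sqcap H)\le c(G)+c(H)$ for all $G,H$.
- Upward-closed predicates $B_1,\dots,B_m$, all true at $\top$. Each $B_i$ depends only on a given set $S_i$ of at most $f$ coordinates.

A state is *feasible* if it satisfies every $B_i$, and OPT is the least cost of a feasible state.

We put $N=|V|+m$ and assume $2\le f\le n\le N$. A *round* is a batch of evaluations of $c$ and the $B_i$, chosen using the answers from earlier rounds.

Write $c(H\mid G)=c(H\sqcup G)-c(G)$. This marginal cost is nonincreasing in $G$. Indeed, for $G\le G'$, apply submodularity to $H\sqcup G$ and $G'$, whose meet is at least $G$. The *residual instance* at $R$ consists of the states above $R$, with cost $c(\cdot\mid R)$ and the same predicates.

Binary implications need no separate treatment.

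**Lemma 1.** *Minimizing $c$ over the feasible states that also satisfy given implications $G[i]\ge a\Rightarrow G[j]\ge b$, with $b\le U_j$, reduces to a covering instance with the same $f$ and $N$.*

*Proof.* The states satisfying the implications contain $\top$ and are closed under me and join operations. Let $\mathrm{cl}(G)$ be the least such state above $G$, which is found by graph reachability. We have
$$\mathrm{cl}(G\sqcup H)=\mathrm{cl}(G)\sqcup\mathrm{cl}(H),\qquad \mathrm{cl}(G\sqcap H)\le\mathrm{cl}(G)\sqcap\mathrm{cl}(H).$$
Hence $c\circ\mathrm{cl}$ is monotone and submodular. Solve the covering instance with this cost and return the closure of the answer. Taking the closure preserves feasibility, and the two optima are equal. □

Subtracting $c(\bot)$ only strengthens an approximation guarantee, so assume $c(\bot)=0$. Call an instance *normalized* if, in addition, $c(v)\le1$ for every step $v$. In that case $c(\top)\le n$, and all residual instances are normalized too.

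**Lemma 2.** *In two rounds we can either find a feasible state of cost zero, or shorten the chains and scale the cost so that the instance is normalized, retains an optimal state, and has $\mathrm{OPT}\ge1/n$.*

*Proof.* Query all steps, and let $G_\tau$ be the join of those with cost at most $\tau$. For each $i$, find the least $\tau_i\ge0$ such that $B_i(G_{\tau_i})$ holds. It suffices to test zero and the costs of steps in coordinates of $S_i$.

Put $\tau=\max_i\tau_i$. An optimal state lies below $G_{\mathrm{OPT}}$, and $G_\tau$ is feasible, so
$$\tau\le\mathrm{OPT}\le c(G_\tau)\le n\tau .$$
If $\tau=0$, return $G_0$. Otherwise discard the steps that cost more than $n\tau$, and divide all costs by $n\tau$. □

## 3 Simultaneous Advances via Random Prices

All our algorithms use one advance rule. Fix a normalized instance and a parameter $\delta\in(0,1/2]$.

> **Algorithm Advance:** one round, from a state $G$ with bids $b\in\mathbb R^n_{\ge0}$.
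>
> For each coordinate $j$ in parallel, draw $u_j$ independently and uniformly from $(0,1]$. Set $G'[j]$ to the largest $\ell$ with
> $$c((j,\ell)\mid G)\le\max\{\delta,\ b_j/u_j\}.$$

Levels up to $G[j]$ have marginal cost zero, so $G'\ge G$. A *run* is a sequence $\bot=G_1\le G_2\le\cdots$ of bounded length, in which advance $t$ takes $G_t$ to $G_{t+1}$. The bids $b^t$ and the decision to continue may depend on the preceding history.

For the analysis, let $G_{t,j}$ agree with $G_{t+1}$ on the coordinates before $j$, and with $G_t$ on the others. The *payment* of coordinate $j$ in advance $t$ is $c(G_{t,j+1})-c(G_{t,j})$. The payments sum to the cost of the final state.

If a step $v=(j,\ell)$ is first reached in advance $t$, its *gain* is $g(v)=c(v\mid G_{t,j})$. A step that is never reached has gain zero. When $U_j=1$, the gain of $(j,1)$ is the total payment of $j$.

**Definition 2 (Calm advance).** For $0<\rho<1$, advance $t$ is *$\rho$-calm* for a step $v$ if $v\not\le G_{t+1}$ and $c(v\mid G_{t+1})\ge\rho\, c(v\mid G_t)$.

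Other purchases can destroy the value of a bid, but only by lowering a marginal cost, and this can happen only a few times.

**Lemma 3.** *Every run has the following properties.*

1. *The expected total payment of coordinate $j$ is at most $\delta U_j+\kappa\,\mathbb E\sum_t b^t_j$. We may take $\kappa=1$ if $U_j=1$, and $\kappa=1+\ln(1/\delta)$ if all nonzero bids are at least $\delta$.*
2. *Among the advances after which $v$ is still unreached, at most $1+\ln(1/\delta)/\ln(1/\rho)$ are not $\rho$-calm for $v$.*
3. *For $v=(j,\ell)$, we have $\mathbb E\,g(v)\ge\rho\,\mathbb E\sum_{t\ \rho\text{-calm for }v}b_j^t$.*
4. *For every state $O$, writing $o_j=(j,O[j])$,*
$$\rho\;\mathbb E\sum_{j:\,O[j]>0}\ \sum_{t\ \rho\text{-calm for }o_j}b^t_j\ \le\ c(O).$$

*Proof.* (1) A payment is at most the marginal cost, at $G_t$, of the level reached. Payments for which that marginal cost is at most $\delta$ total at most $\delta U_j$, because each nonzero payment raises the coordinate.

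Any other payment is at most $\min\{1,b_j^t/u_j\}$. Its expectation is at most $b_j^t(1+\ln(1/\delta))$ when $b_j^t$ is zero or at least $\delta$. If $U_j=1$ and the marginal cost is $\mu>\delta$, the step is bought with probability at most $b_j^t/\mu$. The expected payment is then at most $b_j^t$.

(2) If $v$ is unreached after advance $t$, then $c(v\mid G_t)>\delta$. Suppose that $k$ such advances are not calm. At the start of the last one, the marginal cost is at most $\rho^{k-1}$. Hence $\rho^{k-1}>\delta$.

(3) Condition on the history before advance $t$, and suppose $v\not\le G_t$. Put $\mu=c(v\mid G_t)$. If $\mu\le\max\{\delta,b_j^t\}$, then $v$ is certainly reached and the advance is not calm.

Otherwise $v$ is reached exactly when $u_j\le b_j^t/\mu$. The quantity $\mu'=c(v\mid G_{t,j})$ is independent of $u_j$, and $\mu'\ge c(v\mid G_{t+1})$. The expected gain in this advance is therefore
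$$\frac{b_j^t}{\mu}\,\mathbb E\mu'\ \ge\ \rho\, b_j^t\Pr[\mu'\ge\rho\mu]\ \ge\ \rho\, b_j^t\Pr[t\text{ is calm for }v].$$
Sum over $t$.

(4) List the reached steps $o_j$ in order of the advance that reaches them, breaking ties by $j$. If $o_j$ is reached in advance $t$, all its predecessors in the list lie below $G_{t,j}$. Thus $g(o_j)$ is at most the marginal cost of $o_j$ given its predecessors. These marginal costs sum to at most $c(O)$. Now apply (3). □

## 4 Boolean Covering via Adaptive Bids

In this section every $U_j$ is at most 1. Fix $\varepsilon\in(0,1)$, apply Lemma 2, and put $\theta=\varepsilon/5$ and $\delta=\theta/(2nN)$.

> **Algorithm BidCover:** expected ratio $(1+\varepsilon)f$.
>
> Start with $G=\bot$ and $y_i=\delta$ for all $i$. While some predicate is false:
>
> 1. Call Advance with $b_j=\sum\{y_i: j\in S_i,\ B_i(G)\text{ is false}\}$.
> 2. For each $B_i$ that remains false, multiply $y_i$ by $1+\theta$ if the advance was $(1-\theta)$-calm for every unreached step in $S_i$. Otherwise halve $y_i$.
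>
> Return $G$.

**Example 1.** Let $m$ be a square. Element $i\in\{1,\dots,m\}$ lies in a set $A_i$ of weight zero and a set $D_i$ of weight $m^{-1/2}$. Every $A_i$ implies a common set of weight 1, so the optimum is 1. Choosing the cheaper closure separately for each element costs $\sqrt m$. The rule of [18] takes $\sqrt m$ rounds, because all elements meet one component.

In BidCover the bids grow geometrically. Once their accumulated total is of order 1, some $A_i$ is likely to be bought, and all the others become free. The expected spending on the sets $D_i$ is bounded by the expected total of the same bids.

**Theorem 1.** *On Boolean instances, BidCover returns a feasible state of expected cost at most $(1+\varepsilon)f\cdot\mathrm{OPT}$. It uses $O(f\varepsilon^{-2}\log(N/\varepsilon))$ rounds, each with $O(n+fm)$ queries.*

*Proof.* By Lemma 3(2), each $y_i$ is halved at most $f(1+\ln(1/\delta)/\theta)$ times. Once $y_i\ge1$, the next advance reaches every step in $S_i$ and makes $B_i$ true. Hence $y_i$ is increased $O(f\theta^{-2}\log(1/\delta))$ times. Each iteration queries only the current marginal costs and the predicates. This proves the bounds on rounds and queries.

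Fix a predicate $B_i$ that is initially false. Let $\tau_i$ be the last advance in which it bids, and let $y_i^*$ be that last bid. Let $P_i$ be the sum of its bids that were followed by an increase, and $Q_i$ the sum of those followed by a halving. Then $y_i^*=\delta+\theta P_i-Q_i/2$, so its bids total
$$P_i+Q_i+y_i^*\ \le\ P_i+Q_i+2y_i^*\ =\ (1+2\theta)P_i+2\delta .$$

Let $O$ be optimal. Since $B_i$ is false at $G_{\tau_i}$ and true at $O$, some $j\in S_i$ has $G_{\tau_i}[j]<O[j]$. Every advance counted in $P_i$ is calm for $(j,1)$. Lemma 3(4) gives $\mathbb E\sum_iP_i\le\mathrm{OPT}/(1-\theta)$.

Each bid goes to at most $f$ coordinates. By Lemma 3(1) and $\mathrm{OPT}\ge1/n$, the expected cost is at most
$$f\,\frac{1+2\theta}{1-\theta}\,\mathrm{OPT}+2fN\delta\ \le\ f\Big(\frac{1+2\theta}{1-\theta}+\theta\Big)\mathrm{OPT}\ \le\ (1+\varepsilon)f\cdot\mathrm{OPT}.\qquad\square$$

## 5 The Factor $f$ via Matched Payments

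We return to arbitrary chains and a normalized instance. Set
$$h=\lceil\log_2(1/\delta)\rceil+1,\qquad \alpha=32h,\qquad L=4h,\qquad M=\lceil (N^2h/\delta)^2\rceil .$$
In this section *calm* means $\tfrac12$-calm. By Lemma 3(2), a step sees at most $h$ advances that leave it unreached and are not calm.

The symbol $\xi$ denotes a nonnegative error of at most $\delta\,(Nh)^{O(1)}$, with an absolute constant in the exponent. Its value may change from line to line. At the end we take $\delta$ to be a sufficiently small inverse polynomial in $N$.

### 5.1 A Coarse Primal-Dual Pair

If $B_i$ is false at $G$, every feasible state lies above some step of
$$C_i(G)=\{(j,G[j]+1): j\in S_i,\ G[j]<U_j\}.$$
This *clause* has at most $f$ steps. It plays the role that a single forbidden coordinate plays for a lattice-linear predicate.

> **Algorithm Coarse:** a feasible state and a dual solution.
>
> Put $\beta_t=\delta(1+1/h)^{t-1}$. In advance $t$, every false predicate adds $\beta_t$ to the bid of each coordinate in its scope. Stop at the first feasible state $X$.
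>
> Let $\tau_i$ be the last advance in which $B_i$ bids, or zero if there is none. If $\tau_i>2h$, give the clause $C_i(G_{\tau_i})$ the price $y_i=h\beta_{\tau_i}/16$. Otherwise put $y_i=0$.
>
> Return $X$ and the *load* $z\in\mathbb R^V$, where $z(v)$ is the total price of the clauses containing $v$.

All predicates are true after an advance with $\beta_t\ge1$. Thus Coarse takes $O(h^2)$ rounds, every $\beta_t$ used is below 2, and every entry of $z$ is at most $Nh$.

**Lemma 4.** *Put $\bar z=\mathbb Ez$ and $Y=\mathbb E\sum_iy_i$. Then:*

1. *$\bar z(V)\le fY$, and $\bar z({\downarrow}O)\ge Y$ for every feasible $O$;*
2. *$\bar z({\downarrow}O)\le c(O)$ for every state $O$;*
3. *$\mathbb E\,c(X)\le\alpha fY+\xi$.*

*Proof.* Part (1) holds because each clause has at most $f$ steps and meets ${\downarrow}O$ whenever $O$ is feasible.

For (2), consider a clause with $y_i>0$ whose step in coordinate $j$ lies below $O$. Then $o_j=(j,O[j])$ is unreached after each of the advances $\tau_i-2h,\dots,\tau_i-1$. At least $h$ of these are calm for $o_j$. In each of them, $B_i$ bids at least $\beta_{\tau_i}/e^2\ge\beta_{\tau_i}/8$.

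So $B_i$ contributes at least $2y_i$ to the bids made in advances that are calm for $o_j$. Sum over all such pairs $(i,j)$ and apply Lemma 3(4) with $\rho=1/2$.

For (3), the bids of $B_i$ total at most $(h+1)\beta_{\tau_i}$. This is at most $32y_i$ if $\tau_i>2h$, and at most $16h\delta$ otherwise. Since $1+\ln(1/\delta)\le h$, Lemma 3(1) gives
$$\mathbb E\,c(X)\le\delta N+hf(32Y+16hm\delta).\qquad\square$$

### 5.2 Paying a Prescribed Load

A *purchase* is a sequence of distinct steps $v_1,\dots,v_s$. It ends at $R=v_1\sqcup\dots\sqcup v_s$. Its *payment vector* is given by $p(v_k)=c(v_k\mid v_1\sqcup\dots\sqcup v_{k-1})$, and is zero on all other steps. For every state $O$,
$$c(R)=p(V),\qquad c(O\mid R)\le c(O)-p({\downarrow}O).\tag{1}$$
To see the inequality, add the steps to $O$ in order. Those below $O$ cost nothing, and any other step $v$ costs at most $p(v)$. Hence $c(O\sqcup R)\le c(O)+p(V)-p({\downarrow}O)$.

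By (1) and Lemma 4(1), a purchase with payments proportional to $\bar z$ costs at most $f$ times what it saves the optimum. We now achieve this in expectation.

Regard each step as a separate Boolean coordinate, and give $S\subseteq V$ the cost $c(\bigsqcup S)$. This cost is monotone, submodular and normalized. A run on it defines a purchase: list the steps by the advance that reaches them, and then by coordinate. One extra round computes the payment vector.

> **Algorithm Pay$(z)$:** a random purchase with expected payments close to $z/L$.
>
> Put $r_1=z$. For $s=1,\dots,L$:
>
> 1. Perform $M$ independent runs on the Boolean instance, in parallel. Each starts from the empty set and makes $2h$ advances with the fixed bids $r_s/(2h)$.
> 2. Let $\hat p_s$ be the average of their payment vectors. Put $r_{s+1}=(r_s-\hat p_s)^+$.
>
> Return one of the $LM$ purchases, chosen uniformly.

The runs only simulate purchases, and all of them use the same cost function. Each iteration aims at the part of $z$ that earlier iterations left unpaid. The procedure takes $O(h^2)$ rounds.

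**Lemma 5.** *Suppose $z\ge0$, $\gamma\ge0$, and $z({\downarrow}O)\le c(O)+\gamma$ for every state $O$. Then the expected payment vector $q$ of the purchase returned by Pay$(z)$ satisfies*
$$\|Lq-z\|_1\le2\gamma+\xi .$$

*Proof.* Condition on $r=r_s$, and note that $0\le r\le z$. Let $S$ be the final set of one run, and let $p$ be the expected payment vector of that run.

Lemma 3(1) gives $p(v)\le r(v)+\delta$. If $v\notin S$, at least $h$ advances were calm for $v$. Hence Lemma 3(3) gives
$$p(v)\ge\tfrac14\,r(v)\Pr[v\notin S].$$
The hypothesis gives $r(S)\le c(\bigsqcup S)+\gamma$, so $\mathbb E\,r(S)\le p(V)+\gamma$. Summing over $v$, we obtain $4p(V)\ge r(V)-p(V)-\gamma$, that is,
$$p(V)\ge (r(V)-\gamma)/5.\tag{2}$$

Payments lie in $[0,1]$, so $\mathbb E\|\hat p_s-p\|_1\le N/\sqrt M\le\delta$. The overshoot $e_s=(\hat p_s-r_s)^+$ therefore satisfies $\mathbb E\,e_s(V)\le(N+1)\delta$. Since $r_{s+1}=r_s-\hat p_s+e_s$, inequality (2) yields
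$$\mathbb E\,r_{s+1}(V)\le\tfrac45\,\mathbb E\,r_s(V)+\gamma/5+(N+1)\delta .$$
We have $z(V)\le n+\gamma$ and $(4/5)^L\le\delta$. It follows that $\mathbb E\,r_{L+1}(V)\le2\gamma+\xi$. Finally,
$$Lq=\mathbb E\sum_{s=1}^L\hat p_s=z-\mathbb E\,r_{L+1}+\sum_{s=1}^L\mathbb E\,e_s .$$
Taking norms proves the lemma. □

### 5.3 The Algorithm

> **Algorithm MatchedCover:** expected cost at most $f\cdot\mathrm{OPT}+\xi$.
>
> Put $R_0=\bot$ and $T=\alpha Lh$. For $t=0,\dots,T$, work in the residual instance at $R_t$:
>
> 1. Run $M$ independent copies of Coarse in parallel. Let $X_t\ge R_t$ be the state returned by the first copy, and let $\hat z$ be the average load.
> 2. Let $R_{t+1}\ge R_t$ be the end of the purchase returned by Pay$(\hat z)$.
>
> Return the cheapest of $X_0,\dots,X_T$.

**Lemma 6.** *On a normalized instance, MatchedCover takes $O(h^5)$ rounds and returns a feasible state of expected cost at most $f\cdot\mathrm{OPT}+\xi$.*

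*Proof.* There are $O(h^3)$ phases of $O(h^2)$ rounds, and every $X_t$ is feasible.

Fix an optimal state $O$ and put $D_t=c(O\mid R_t)$. Let $\bar z_t$ and $Y_t$ be the quantities of Lemma 4 for the residual instance at $R_t$. They are determined by $R_t$. Write $\mathbb E_t$ for expectation conditional on the history before phase $t$.

The entries of a load are at most $Nh$. Thus $\gamma=\|\hat z-\bar z_t\|_1$ satisfies $\mathbb E_t\gamma\le N^2h/\sqrt M\le\delta$. By Lemma 4(2), we may apply Lemma 5 to $\hat z$ with this $\gamma$. Averaging over $\hat z$ shows that the expected payment vector $q_t$ of the phase satisfies $\|Lq_t-\bar z_t\|_1\le\xi$.

The state $O\sqcup R_t$ is feasible and has residual cost $D_t$. Lemma 4 and (1) now give $Y_t\le D_t$ and
$$\mathbb E_t\,c(R_{t+1})\le c(R_t)+fY_t/L+\xi,\tag{3}$$
$$\mathbb E_t\,D_{t+1}\le D_t-Y_t/L+\xi,\tag{4}$$
$$\mathbb E_t\,c(X_t)\le c(R_t)+\alpha fY_t+\xi.\tag{5}$$

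Put $\Phi_t=c(R_t)+fD_t$, so that $\Phi_0=f\cdot\mathrm{OPT}$. By (3) and (4), $\mathbb E_t\Phi_{t+1}\le\Phi_t+\xi$.

Let $\sigma$ be the first $t<T$ with $\alpha Y_t\le D_t$, and let $\sigma=T$ if there is none. This is a bounded stopping time, used only in the analysis. Summing the errors over at most $T$ phases gives $\mathbb E\Phi_\sigma\le f\cdot\mathrm{OPT}+\xi$.

If $\sigma<T$, the right side of (5) at time $\sigma$ is at most $\Phi_\sigma+\xi$. If $\sigma=T$, it is at most $\Phi_T+\alpha fD_T+\xi$. Therefore
$$\mathbb E\,c(X_\sigma)\le f\cdot\mathrm{OPT}+\alpha f\,a_T+\xi,\qquad\text{where } a_t=\mathbb E[D_t\mathbf 1_{\sigma\ge t}].$$

On the event $\sigma>t$ we have $Y_t>D_t/\alpha$. So (4) gives
$$a_{t+1}\le\Big(1-\frac1{\alpha L}\Big)a_t+\xi .$$
Since $a_0\le n$ and $T=\alpha Lh$, we get $a_T\le ne^{-h}+\alpha L\xi$. As $e^{-h}\le\delta$, the term $\alpha f a_T$ is absorbed in $\xi$. The returned state costs no more than $X_\sigma$. □

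The error is now small enough to be removed by guessing one step of the optimum.

**Theorem 2.** *Fix $\lambda>0$. For every covering instance, with or without binary implications, a randomized algorithm returns a feasible state using $O(\log^5N)$ rounds and $N^{O(1)}$ queries. With probability at least $1-N^{-\lambda}$, its cost is at most*
$$\Big(f-\frac1{2n}\Big)\mathrm{OPT}.$$
*The implied constants do not depend on $f$ or on the cost function.*

*Proof.* Apply Lemmas 1 and 2. Take $\delta=N^{-a}$, with an absolute constant $a$ large enough that the error in Lemma 6 is at most $1/(4n^2)$. This error is at most $\mathrm{OPT}/(4n)$. Moreover, $h=O(\log N)$ and $M=N^{O(1)}$.

For every step $v$ in parallel, run MatchedCover on the residual instance at $v$. An optimal state is a join of at most $n$ steps, so one of those steps has $c(v)\ge\mathrm{OPT}/n$. For that step, the residual optimum is at most $\mathrm{OPT}-c(v)$. The expected total cost is then at most
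$$c(v)+f\big(\mathrm{OPT}-c(v)\big)+\frac{\mathrm{OPT}}{4n}\ \le\ \Big(f-\frac3{4n}\Big)\mathrm{OPT},$$
where we used $f\ge2$.

By Markov's inequality, this run meets the claimed bound with probability at least $1/(4nf)$. Make $\lceil4nf\lambda\ln N\rceil$ independent runs for each $v$, all in parallel, and return the cheapest result. □

### 5.4 Consequences for Explicit Problems

Between rounds, the algorithm uses only arithmetic, comparisons, sums and reachability. Each $u_j$ is compared with at most $N$ numbers that are determined before it is drawn. Rounding every $u_j$ to $O(\log N)$ bits therefore changes the execution with only inverse-polynomial probability. Consequently, Theorem 2 gives an RNC algorithm whenever $N$ is polynomial in the input size and the predicates and the rational-valued cost are computable in NC.

**Corollary 1.** *There are RNC algorithms that achieve the following ratios with high probability, where $f\ge2$ may be part of the input.*

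1. *Ratio $f$ for weighted set cover of frequency $f$ with definite Horn clauses of width at most two.*
2. *Ratio $f$ for feasible programs $\min\{w^{\mathsf T}x: Ax\ge d,\ 0\le x\le u,\ x\in\mathbb Z^n\}$, where all data are nonnegative integers in binary and each row has at most $f$ nonzero entries.*
3. *Ratio 2 for minimizing a nonnegative, monotone, submodular, NC-computable cost over the solutions of a satisfiable 2-CNF formula.*

*Proof.* Part (1) is Theorem 2 with Boolean coordinates and a linear cost.

For (2), we shorten the chains. Set variables of weight zero to their upper bounds, and check whether the optimum is zero. If it is not, test the vectors $x_j=\min\{u_j,\lfloor\tau/w_j\rfloor\}$ for all relevant powers of two $\tau$ in parallel. As in Lemma 2, the least feasible $\tau$ gives a number $\Lambda=n\tau$ with $\mathrm{OPT}\le\Lambda\le2n\,\mathrm{OPT}$.

Put $K=4n^3f$, and allow only the values $\min\{u_j,\lfloor k\Lambda/(Kw_j)\rfloor\}$ for $0\le k\le K$. Rounding an optimal solution up to allowed values adds at most $n\Lambda/K\le\mathrm{OPT}/(2nf)$ to its cost. Theorem 2 then gives the ratio $(f-\frac1{2n})(1+\frac1{2nf})\le f$.

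For (3), use reachability to list all entailed clauses $x\vee y$ with positive literals, allowing $x=y$. The solutions of a 2-CNF formula are closed under majority. So a set of variables can be simultaneously false whenever every two of them can. A state therefore satisfies the listed clauses exactly when it lies above a solution. Apply Theorem 2 to these clauses, and find a solution below the returned state by parallel 2-SAT [6]. Monotonicity preserves the cost bound. □

## 6 Hardness in the Oracle Model

Both lower bounds use Boolean coordinates, so we identify states with sets. The predicates are disjoint, explicitly known clauses. The costs are rank functions of truncated partition matroids, and hence are monotone and submodular.

We first record the argument of [11, 12] in the form it takes for general $f$.

**Proposition 1.** *For fixed $f\ge2$ and $\varepsilon>0$, an algorithm that attains ratio $f-\varepsilon$ with probability at least $1/2$ needs $2^{\Omega(n)}$ queries.*

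*Proof.* Take $m=n/f$ disjoint clauses of size $f$. Let $Z$ contain one independent uniform member of each. For a small constant $\eta>0$, put $r=\lceil(1+\eta)m/f\rceil$ and
$$c(S)=\min\{m,\ |S\setminus Z|+\min\{|S\cap Z|,r\}\}.$$
Then $\mathrm{OPT}\le r$.

A fixed set $S$ with $|S|\le m$ has $|S\cap Z|\le r$, except with probability $2^{-\Omega(n)}$. For a larger set, apply this to a fixed subset of size $m$. In both cases $c(S)=\min\{m,|S|\}$, except with probability $2^{-\Omega(n)}$.

Simulate the algorithm with these answers, and take a union bound over its queries and its output. Unless it makes $2^{\Omega(n)}$ queries, its output is infeasible or costs $m$, with probability $1-o(1)$. Finally, $m/r>f-\varepsilon$ for small $\eta$ and large $n$. □

**Theorem 3.** *Let $2\le C\le n^{o(1)}$. A randomized algorithm that makes $n^{O(1)}$ queries and attains ratio $C$, either in expectation or with probability at least $1/2$, needs*
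$$\Omega\Big(\frac{\log n}{\log(C\log n)}\Big)$$
*rounds. This holds even for vertex cover of a perfect matching on $n$ vertices.*

*Proof.* We may assume that $C$ is an integer. Put $r=\lceil\log^2n\rceil$. For an integer $k$, put $K=64Ck$ and $W=2Ckr$. Choose the largest $k$ with $16WK^{k-1}\le n/2$. Then $k=\Omega(\log n/\log(C\log n))$.

Give each edge an independent level in $\{1,\dots,k\}$, with $\Pr[\text{level}>t]=K^{-t}$ for $0\le t<k$. Independently, call one uniformly chosen endpoint of each edge *cheap* and the other *expensive*. Let $A_t$ be the set of cheap endpoints of level $t$, and let $E$ be the set of expensive endpoints. Define
$$c(S)=\min\Big\{W,\ |S\cap E|+\sum_{t=1}^k\min\{|S\cap A_t|,r\}\Big\}.$$
The cheap endpoints form a cover, so $\mathrm{OPT}\le kr$.

Let $\mathcal I_t$ reveal the edges of level at most $t$, together with their levels and cheap endpoints. Call the other edges *hidden*. For $t\le k-2$, define a substitute answer $c_t(S)$ as follows.

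- If $S$ meets at least $8W$ hidden edges, put $c_t(S)=W$.
- Otherwise, evaluate the formula for $c(S)$ as if both endpoints of every edge of level above $t+1$ were expensive.

The function $c_t$ is determined by $\mathcal I_{t+1}$.

Suppose that $S$ is determined by $\mathcal I_t$. We claim that $c(S)=c_t(S)$, except with probability $e^{-\Omega(r)}$. In the first case, each hidden edge met by $S$ independently contributes an expensive vertex with probability at least $1/2$. A Chernoff bound gives $|S\cap E|\ge W$.

In the second case, each hidden edge met by $S$ independently has level above $t+1$ with probability $1/K$. The expected number of such edges is at most $8W/K=r/4$. By a Chernoff bound there are at most $r$ of them, and then no truncation above level $t+1$ changes the value. This proves the claim.

Fix the coins of an algorithm with at most $k-1$ rounds, and answer round $t+1$ using $c_t$. By induction, the queries of that round are determined by $\mathcal I_t$, and the output is determined by $\mathcal I_{k-1}$. By the claim and a union bound, this simulation agrees with the real execution with probability $1-o(1)$.

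The expected number of edges of level $k$ is at least $16W$, so with probability $1-o(1)$ there are at least $8W$. Given $\mathcal I_{k-1}$, their cheap endpoints are still independent and uniform. A feasible output meets all of these edges, so with probability $1-o(1)$ it contains $W$ expensive vertices. Its cost is then $W\ge2C\cdot\mathrm{OPT}$. Averaging over the instances rules out both forms of the guarantee. □
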